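# BLIND RECOVERY OF STATIONARY MARKOV FIELDS FROM NON-GAUSSIANITY ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal observed through an unknown linear map loses the lattice on which it was defined. A recent approach restores this lattice by seeking coordinates in which the data form a stationary Markov random field. Its guarantees require that translations be the only symmetries, that no aliasing occur, that the recovery kernel have a flat spectrum, and that the log-density satisfy a curvature condition. We determine what is identifiable when all four assumptions are dropped. To a non-Gaussian field with a positive density we attach a finite filter, the greatest common divisor of its non-Gaussian interactions. On tori whose sides exceed a polynomial in the Markov range, every invertible linear map between two such fields becomes a scaled signed permutation once these filters are applied and independent Gaussian modes are discarded. The permutation is forced to be affine exactly when the filtered field does not split into independent sublattices. Under the earlier curvature condition, the signal itself is recovered from arbitrary invertible mixing.

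## 1 INTRODUCTION

Convolution, locality and translation invariance all presuppose a known signal domain. An unknown linear measurement hides that domain, and blind deconvolution no longer applies. Efe & Ozakin (2026) and Anonymous (2026) propose to recover it by learning a linear map whose output is a stationary *Markov random field (MRF)*.

The strongest guarantee we know for this problem is that of Anonymous (2026, Theorem D.8, Propositions F.9 and F.11). It identifies the signal up to scale, shift and a signed axis permutation, under four assumptions:

1. *Symmetry maximality:* every linear symmetry of the data is a translation. This excludes all fields invariant under a reflection or a global sign change.
2. *No aliasing:* solutions that traverse the lattice with a stride are ruled out by hypothesis.
3. *Flat spectrum:* the recovery kernel is all-pass. This is derived exactly for orthogonal mixing and approximately for random mixing.
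4. *Curvature variation:* the Hessians of the log-density span a space containing a diagonal matrix with one nonzero entry.

In this paper, we assume only that the latent field is not Gaussian and that the lattice is large compared with the Markov range. Interactions may be of any order, and the density need not be continuous. We obtain three results:

- **Identifiability from non-Gaussianity:** Every stationary Markov output determines the same *canonical field*, up to scale, signs and a relabeling of sites. The mixing is arbitrary, and the dimension and shape of the lattice may be unknown (Theorem 1).
- **An exact criterion for domain recovery:** The relabeling is always affine if and only if the canonical field is irreducible. In that case the translation action is identified up to sign symmetries (Corollaries 2 and 3).
- **Signal recovery without orthogonality:** The canonical field is the signal itself for a class strictly larger than the one allowed by curvature variation. Minimizing the volume of the Markov neighborhood then removes aliasing (Corollary 4 and Proposition 5).

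## 2 RELATED WORK

**Blind source separation and deconvolution.** Non-Gaussianity identifies independent sources up to permutation and scale (Comon, 1994), and the i.i.d. input of a linear process up to shift and scale (Lii & Rosenblatt, 1982; Cheng, 1992). Extensions to dependent sources use tree structure (Bach & Jordan, 2003) or vanishing cumulants (Mesters & Zwiernik, 2024; Ribot et al., 2025). Our sources may have any stationary finite-range Markov dependence.

**Identifiable representation learning.** Zhang et al. (2024) recover a latent Markov network from sufficiently many distributions, and Xu et al. (2026) identify dependent components from several domains. Wu (2026) treats Gaussian mixture priors with trivial symmetry group. We use one distribution and allow additional symmetries.

**Origins of the techniques.** The use of log-density Hessians for separation goes back to Lin (1997) and Theis (2004), and Anonymous (2026) applies it to banded Hessians. Splitting off a Gaussian subspace follows Blanchard et al. (2006). Polynomial greatest common divisors appear in blind deconvolution (Pillai & Liang, 1999), and Laurent polynomial modules in the study of lattice Hamiltonians (Haah, 2013). Bounding the degree of a determinant by column degrees is standard (Forney, 1975). Isomorphisms between connected Cayley graphs of finite degree on free Abelian groups are affine (Ryabchenko, 2007; Löh, 2013; Morris et al., 2016), and Lemma E.2 is a torus version of this fact. The new step here is to force a linear map to permute sites in the first place.

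## 3 PROBLEM SETTING

**Lattices and filters.** A *torus* is a group $\Lambda=\prod_{j=1}^P\mathbb Z/N_j\mathbb Z$, with the periodic $\ell^\infty$ distance $d$ and balls $B(x,r)$. The space $V=\mathbb R^\Lambda$ has standard basis $(e_x)$. A *filter* is a real Laurent polynomial $p=\sum_{k\in\mathbb Z^P}p_kz^k$, acting on $V$ by $z^ke_x=e_{x+k}$. Its transpose is $\bar p(z)=p(z^{-1})$, and $\operatorname{Newt}p$ is the convex hull of its support. Filters form a unique factorization domain whose units are the nonzero monomials, and $\operatorname{Newt}(pq)=\operatorname{Newt}p+\operatorname{Newt}q$.

**Latent field.** Fix an integer $r\ge1$. An *$r$-field* is a random vector $F\in V$ such that:

- $F$ has a density $e^{-E}$, where the *energy* $E$ is real-valued and locally integrable;
- $z^kF$ has the same law as $F$ for all $k$;
- $F_x$ is conditionally independent of the sites outside $B(x,r)$, given the other sites of $B(x,r)$.

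The last property factorizes the density, so that, in the sense of distributions,
$$\partial_x\partial_yE=0\qquad\text{whenever } d(x,y)>r.\tag{1}$$
The *Markov neighborhood* is $\mathcal N=\{h\in\mathbb Z^P\cap[-r,r]^P:\partial_0\partial_hE\neq0\}$.

**Admissible outputs.** We observe $X=AF$ for an unknown invertible matrix $A$. An invertible recovery map produces $Y=KF$, indexed by a torus $\Lambda'$ of dimension $P'$. We call $Y$ *admissible* if it is an $r$-field on $\Lambda'$. Primes denote objects attached to $Y$.

## 4 METHODOLOGY

Recovery has two stages. The first finds an admissible output, and the second applies a filter computed from the law of that output.

### 4.1 Population Objective

Admissible outputs are exactly the zeros of the nonnegative objective
$$\sum_{j=1}^{P'}D_{\rm JS}(Y,z_jY)+I\big(Y_0;\,Y_{\Lambda'\setminus B(0,r)}\mid Y_{B(0,r)\setminus\{0\}}\big),$$
where $D_{\rm JS}$ is the Jensen–Shannon divergence and $I$ is conditional mutual information. The value zero is attained at $Y=F$, so our results concern all global minimizers. Anonymous (2026, Proposition F.9) starts from the same premise of an exactly stationary and Markov output.

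### 4.2 Canonical Filter

**Curvature spaces.** Define spaces of symmetric matrices by
$$\mathcal H_x=\Big\{\int E\;\nabla^2\partial_x\psi\,df:\ \psi\in C_c^\infty(V)\Big\},\qquad\mathcal H=\sum_x\mathcal H_x .$$
A linear functional $\ell$ annihilates $\mathcal H$ if and only if $\ell(\nabla^2E)$ is constant. Thus $\mathcal H=0$ exactly when $F$ is Gaussian. For $C^2$ energies, $\mathcal H$ is the span of all differences of Hessians. The chain rule gives
$$\mathcal H=K^\top\mathcal H'K.\tag{2}$$

**Gaussian modes.** Let $G=\{f:\mathcal Hf=0\}$, and let $\Pi$ be the orthogonal projection onto $W=G^\perp$. Both subspaces are translation invariant. The component $(I-\Pi)F$ is Gaussian and independent of $\Pi F$ (Lemma B.3).

**Canonical field.** By (1), matrices in $\mathcal H_0$ are supported on $B(0,r)^2$. Their rows span $\{e_0^\top p:p\in U\}$ for a space $U$ of filters supported in $[-r,r]^P$. For non-Gaussian $F$, the *canonical filter* and *canonical field* are
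$$a=\gcd U,\qquad S=a\,\Pi F.$$
We fix a representative of the gcd with constant coefficient $a_0=1$. We call $F$ *primitive* if $a=1$ and $G=0$, in which case $S=F$.

**Blocks.** The sets $B\subseteq\Lambda$ for which $S_B$ and $S_{\Lambda\setminus B}$ are independent form a translation-invariant Boolean algebra. Its minimal nonempty sets, the *blocks*, are therefore the cosets of a subgroup $\Lambda_0$. We call $S$ *irreducible* if there is one block. A map $\pi$ is *affine* on $x+\Lambda_0$ if $k\mapsto\pi(x+k)-\pi(x)$ is a homomorphism on $\Lambda_0$.

## 5 IDENTIFIABILITY

This section states the results and outlines the argument. Complete proofs are in Appendices A–F.

**Theorem 1 (Identifiability of the canonical field).** *For every $D$ there is a constant $C$ with the following property. Let $F$ be a non-Gaussian $r$-field and let $Y=KF$ be admissible. Suppose both tori have dimension at most $D$ and all sides at least $(2r)^C$. Then there are a bijection $\pi:\Lambda\to\Lambda'$, signs $\epsilon_x\in\{\pm1\}$ and $c>0$ such that*
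$$S'_{\pi(x)}=c\,\epsilon_x\,S_x\qquad(x\in\Lambda).\tag{3}$$
*Moreover, $\pi$ is affine on every block.*

Identity (3) holds sample by sample. The next three results are stated under the hypotheses of Theorem 1.

**Corollary 2 (Domain recovery).** *The map $\pi$ is an affine isomorphism $\Lambda\to\Lambda'$ for every admissible output if and only if $S$ is irreducible.*

**Corollary 3 (Symmetry identification).** *Let $S$ be irreducible, and write $\pi(x)=\alpha x+t$. For each $h\in\Lambda$, there is a diagonal sign matrix $\sigma_h$ preserving the law of $S$ such that*
$$K^{-1}z^{\alpha h}K=a^{-1}z^h\sigma_h\,a\qquad\text{on }W.$$
*Suppose that $I$ is the only diagonal sign matrix preserving this law, or that $\pm I$ are the only ones and $|\Lambda|$ is odd. Then $\epsilon$ is constant and $K^{-1}z^{\alpha h}K=z^h$ on $W$.*

**Corollary 4 (Signal recovery).** *Let $F$ be primitive. Then $(a'Y)_{\pi(x)}=c\,\epsilon_xF_x$. Furthermore:*

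*(a) If $K$ is a multiple of an orthogonal matrix, then $a'=1$.*

*(b) If $\mathcal N$ generates $\mathbb Z^P$ and $P'=P$, then $\pi(x)=Rx+t$ for a nonsingular integer matrix $R$, and*
$$\operatorname{conv}\mathcal N'=R\operatorname{conv}\mathcal N+\operatorname{Newt}a'-\operatorname{Newt}a'.\tag{4}$$
*Hence $\operatorname{vol}\operatorname{conv}\mathcal N'\ge\operatorname{vol}\operatorname{conv}\mathcal N$, with equality if and only if $a'=1$ and $|\det R|=1$.*

*(c) If, in (b), $\operatorname{conv}\mathcal N$ is an $\ell^1$ or $\ell^\infty$ ball containing $\mathcal N'$, then $Y_{Rx+t}=c\,\epsilon_xF_x$ and $R$ is a signed permutation matrix.*

**Proposition 5 (Curvature variation implies primitivity).** *Let $F$ be an $r$-field on a torus as in Theorem 1. If $E$ is $C^2$ and $e_0e_0^\top\in\operatorname{span}\{\nabla^2E(f):f\in V\}$, then $F$ is non-Gaussian and primitive.*

A convolution with a flat spectrum is a multiple of an orthogonal matrix. On large tori, Proposition 5 and Corollary 4(a) therefore contain the delta-kernel conclusion of Anonymous (2026). Parts (b) and (c) apply to every invertible mixing matrix.

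**From rank to sparsity.** Relation (2) preserves rank, and a banded matrix of small rank has small support. After division by the canonical filters, this replaces $K$ by a matrix $M$ such that $M$ and $M^{-1}$ have few nonzero entries in each row and column (Appendix C).

**From sparsity to a permutation.** The curvature spaces single out a family of localized vectors, which we call atoms. This family contains both coordinate bases and is invariant under both translation groups. A determinant inequality shows that neither $M$ nor $M^{-1}$ can shrink the translates of an atom on average. It follows that widths are preserved, so single sites go to single sites (Appendix D).

**From a permutation to the domain.** The permutation preserves a local graph whose components are independent. Its increments are harmonic on that graph, and hence constant on each component (Appendix E).

## 6 EXAMPLES

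**A primitive field without curvature variation.** Let $P=2$, $p_j=1-z_j/2$, and $E(f)=\sum_{x}\sum_{j=1}^2(p_jf)_x^4$ up to a constant. Each lattice edge occurs in exactly one term. Thus every nonzero matrix in the span of the Hessians has a nonzero off-diagonal entry, and curvature variation fails. Symmetry maximality also fails, since $E$ is even. However, $U$ contains shifts of the coprime filters $p_1,p_2$, both invertible on $V$. The field is therefore primitive, and Corollary 4(c) applies to every nearest-neighbor output on a two-dimensional torus.

**The filters cannot be omitted.** We use the familiar all-pass construction. Let $P=1$, $b=1-z/2$, and let $\xi$ be i.i.d. with a smooth positive non-Gaussian density. Then $F=b^{-1}\xi$ and $Y=\bar b^{-1}\xi$ are both $1$-fields. The matrix $K=\bar b^{-1}b$ is orthogonal, and a geometric series shows that it has no zero entry. Thus non-Gaussianity and a flat spectrum do not force a compact kernel. Here $a=b$ and $a'=\bar b$, and Theorem 1 reads $S'=S=\xi$.

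**Signs and strides occur.** Let $P=1$ and $E(f)=\sum_x\big(f_x^4+(f_x-f_{x+1})^2\big)$ up to a constant. For even $N$, the output $Y_x=(-1)^xF_x$ is a $1$-field. For odd $N$, the output $Y_{2x}=F_x$ is a $2$-field, whose neighborhood is twice as long, as (4) predicts.

**Both hypotheses are needed.** A centered Gaussian field can be whitened into an i.i.d. field on any torus with the same number of sites. If all sides are at most $2r+1$, the Markov property is vacuous, and every rotation of a spherically symmetric non-Gaussian field is admissible.

## 7 DISCUSSION

Stationarity and locality determine a non-Gaussian field up to its Gaussian modes, a finite filter, scale, signs and a relabeling. The filter can be computed from the output law, and irreducibility decides whether the relabeling must respect the domain.

The exponent $C$ is not optimized, and on small tori our results do not replace those of Anonymous (2026). We treat lattice translations, square mixing and laws with densities, which leaves out oversampled outputs and discrete spins. The statements concern exact population solutions. We do not show that total correlation minimization reaches them, and we give no sample complexity. Whether sides linear in $r$ suffice is open.

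## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally verified.

---

# THEORETICAL ANALYSIS

## A OVERVIEW AND CONVENTIONS

Appendices B–D prove (3), Appendix E completes Theorem 1, and Appendix F derives the remaining results. The hypotheses of Theorem 1 are in force. They are symmetric in $F$ and $Y$, so each statement also has a primed version.

**Sizes.** A quantity is *bounded* if it is at most $(2r)^{\kappa}$, with $\kappa$ depending only on $D$. When a lemma has bounded hypotheses, the exponents in its conclusion may depend on those in the hypotheses. Only finitely many exponents arise. We choose $C$ last, so that all sides exceed ten times every such bound.

A vector is *sparse* if its support has bounded size. A matrix is *sparse* if all its rows and columns are sparse. A filter is *short* if it is supported in a box of bounded radius about the origin. We put $m=(4r+1)^D$.

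**Local coordinates.** The projection $\mathbb Z^P\to\Lambda$ is isometric on sets of bounded diameter. Hence bounded integer vectors that agree in $\Lambda$ are equal. Also, a vector supported within bounded distance of $x$ equals $pe_x$ for a unique short filter $p$.

**Clusters.** The *$t$-clusters* of a set of sites are its connected components when sites at distance at most $t$ are joined. If $t$ and the size of the set are bounded, each cluster has bounded diameter.

## B IMPLICATIONS OF THE PROBLEM SETTING

### B.1 Filters and Sparse Vectors

**Lemma B.1 (Cancellation and division).** *Let $p\ne0$ be a short filter.*

*(a) If $u$ is sparse and $u_x\neq0$, then $pu$ is nonzero at a site within bounded distance of $x$. In particular, $p$ annihilates no nonzero sparse vector.*

*(b) If $T$ has sparse columns and $pT$ has sparse rows, then $T$ is sparse. The same holds if $T$ has sparse rows and $Tp$ has sparse columns.*

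*(c) Let $(q_i)$ be boundedly many nonzero short filters with gcd $1$. If sparse vectors $g_i$ satisfy $q_ig_j=q_jg_i$ for all $i,j$, then $g_i=q_iu$ for a single sparse vector $u$.*

*Proof.* Let the filters be supported in $[-\rho,\rho]^P$.

(a) Split $u$ along the $2\rho$-clusters of its support. The images of the pieces under $p$ have disjoint supports. The piece containing $x$ is $qe_x$ with $q\ne0$ short, and $pq$ is nonzero and short.

(b) If $T_{yx}\ne0$, then (a) gives $(pT)_{y'x}\neq0$ for some $y'$ within bounded distance of $y$. For fixed $y$, this leaves boundedly many $x$. Transposition gives the second statement.

(c) Split the union of the supports into $2\rho$-clusters. The relations hold on each cluster separately. On one cluster, write $g_i=\gamma_ie_x$ with $\gamma_i$ short, so that $q_i\gamma_j=q_j\gamma_i$ as Laurent polynomials. The ratios $\gamma_i/q_i$ equal one rational function. Its reduced denominator divides every $q_i$, so it is a filter. This filter is short because Newton polytopes add. Apply it to $e_x$ and sum over the clusters. ∎

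### B.2 Reduced Curvature Spaces

Fix a basis $(p_i)$ of $U$ and write $p_i=q_ia$. The $q_i$ are linearly independent and have gcd $1$. They are supported in $[-r,r]^P$, since $0\in\operatorname{Newt}a$. Both $a$ and $a\bar a$ are supported in $[-2r,2r]^P$.

By symmetry and stationarity, each $H\in\mathcal H_x$ has a unique expression $\sum c_{ij}\,\bar p_ie_xe_x^\top p_j$. Put
$$H^\circ=\sum c_{ij}\,\bar q_ie_xe_x^\top q_j .$$
These matrices form a space $\mathcal H_x^\circ$, supported on $B(x,r)^2$, whose rows span the same space as the rows $e_x^\top q_i$. With $\mathcal H^\circ=\sum_x\mathcal H^\circ_x$, we have
$$\mathcal H=\bar a\,\mathcal H^\circ a,\qquad G^\circ:=\{f:\mathcal H^\circ f=0\}=\bigcap_i\ker q_i,\qquad G=\bigcap_i\ker (q_ia).$$
By Lemma B.1(a), neither $G$ nor $G^\circ$ contains a nonzero sparse vector.

Let $\Pi^\circ$ be the orthogonal projection onto $(G^\circ)^\perp$. The Fourier modes in $W$ are those at which $a$ and at least one $q_i$ are nonzero. Thus $a$ is invertible on $W$, and
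$$W=aV\cap(G^\circ)^\perp,\qquad\Pi^\circ a=a\Pi.\tag{5}$$

**Lemma B.2 (Rank controls support).**

*(a) If $\dim\mathcal Hf$ is bounded, then every $p_if$ is sparse.*

*(b) If $\dim\mathcal H^\circ f$ is bounded, then $f$ is congruent modulo $G^\circ$ to a sparse vector.*

*(c) If $H^\circ\in\mathcal H^\circ$ and $\bar aH^\circ a$ has bounded rank, then $H^\circ$ has boundedly many nonzero entries.*

*Proof.* Suppose $n$ nonzero vectors are supported in balls of radius $\rho$ with distinct centers. A greedy choice gives at least $n/(4\rho+1)^P$ of them with disjoint supports, and these are linearly independent.

(a) Whenever $(p_if)_x\ne0$, the space $\mathcal H_xf$ contains a nonzero vector supported in $B(x,r)$. The observation bounds the number of such $x$.

(b) The same argument shows that each $q_if$ is sparse. Lemma B.1(c) gives a sparse $u$ with $q_iu=q_if$ for all $i$.

(c) Column $x$ of $\bar aH^\circ a$ is supported within bounded distance of $x$, so boundedly many columns are nonzero. By Lemma B.1(a), the same holds for the banded matrix $H^\circ a$, which therefore has boundedly many nonzero rows. Applying Lemma B.1(a) to rows gives the same for the banded matrix $H^\circ$. ∎

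### B.3 Gaussian Modes

Let $\Gamma$ be the group of invertible linear maps preserving the law of $F$. It contains the translations of $\Lambda$ and the maps $K^{-1}z^kK$, $k\in\Lambda'$.

**Lemma B.3 (Gaussian modes split off).** *The group $\Gamma$ preserves an inner product. There are filters $Q,Q'$ of radius at most $r$ with $Q=K^\top Q'K$, such that*
$$u^\top\mathcal Hv=0\quad\Longrightarrow\quad\partial_u\partial_vE=u^\top Qv.\tag{6}$$
*The vector $(I-\Pi)F$ is Gaussian and independent of $\Pi F$. The form $Q$ is positive definite on $G$, and $K\Pi=\Pi'K$.*

*Proof.* Suppose $g_n\in\Gamma$ and $\|g_n\|\to\infty$. A subsequence of $g_n/\|g_n\|$ converges to some $g\ne0$, while $g_nF/\|g_n\|\to0$ in law. Then $gF=0$ almost surely, which is impossible for a law with a density. So $\Gamma$ is a bounded group, and averaging over its compact closure gives an invariant inner product. In particular, $|\det g|=1$ and $E\circ g=E$ almost everywhere for $g\in\Gamma$.

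Choose a test function $\psi$ of integral one that is radial for this inner product, and set $Q=\int E\,\nabla^2\psi\,df$. Then $g^\top Qg=Q$ for $g\in\Gamma$. Hence $Q$ and $Q'=K^{-\top}QK^{-1}$ commute with the translations of their tori. They are averages of $\nabla^2E$ and $\nabla^2E'$ against test functions, so (1) bounds their radius. If $u^\top\mathcal Hv=0$, then $\partial_u\partial_vE$ is constant, and testing against $\psi$ gives (6).

For $u\in G$, (6) holds for every $v$, and its right side vanishes for $v\in W$. Therefore
$$E(u+v)=\tfrac12u^\top Qu+\ell(u)+E_W(v)\qquad(u\in G,\ v\in W)$$
almost everywhere, with $\ell$ linear. This gives the splitting, and integrability makes $Q$ positive definite on $G$. Thus $W$ is the $Q$-orthogonal complement of $G$, and likewise for $W'$. Since (2) gives $KG=G'$, we obtain $KW=W'$. ∎

## C ANALYSIS OF THE RECOVERY MATRIX

The canonical filters may be singular on the torus, so $a'Ka^{-1}$ need not exist. The following result constructs a substitute and shows that it is sparse.

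**Proposition C.1 (Sparse reduction).** *There is an invertible $M:V\to V'$, with $M$ and $M^{-1}$ sparse, such that*
$$M^\top\mathcal H'^\circ M=\mathcal H^\circ,\qquad(a'K-Ma)V\subseteq G'^\circ.\tag{7}$$

*Proof. Rows.* Fix $i$ and $y\in\Lambda'$. The row $e_y^\top p_i'$ is a combination of rows of boundedly many matrices $H'\in\mathcal H'_y$. For each of them, $H'K$ has the same row space as $K^\top H'K$. The latter lies in $\mathcal H$ and has bounded rank. By Lemma B.2(c), it equals $\bar aH^\circ a$ for some $H^\circ\in\mathcal H^\circ$ with boundedly many nonzero entries. Its rows are combinations of the rows of $H^\circ a$. Collecting the rows for all $y$, we obtain matrices $J_i$ with sparse rows such that
$$q_i'a'K=J_ia,\qquad J_iG^\circ=0.$$

*Columns.* By (2), $\dim\mathcal H'Ke_x=\dim\mathcal He_x\le m$. Lemma B.2(a) shows that $J_ia=p_i'K$ has sparse columns. By Lemma B.1(b), $J_i$ is sparse.

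*Division.* We have $(q'_iJ_j-q'_jJ_i)a=0$, so Lemma B.1(a) gives $q'_iJ_j=q'_jJ_i$. Applying Lemma B.1(c) to each column produces a matrix $M$ with sparse columns and $J_i=q_i'M$. By Lemma B.1(b), $M$ is sparse. Since $q_i'(a'K-Ma)=0$ for all $i$, the second part of (7) holds.

*Invertibility.* The same construction for $K^{-1}$ gives a sparse $M'$ with $q_iaK^{-1}=q_iM'a'$ and $q_iM'G'^\circ=0$. Hence
$$q_iM'Ma=q_iM'a'K=q_ia.$$
The matrix $M'M-I$ is sparse, so Lemma B.1(a) cancels $q_i$ on the left and $a$ on the right. Thus $M'M=I$, and $M$ is square.

*Curvature.* Let $H'\in\mathcal H'^\circ$. By the second part of (7) and by (2),
$$\bar aM^\top H'Ma=K^\top\bar a'H'a'K=\bar aH^\circ a$$
for some $H^\circ\in\mathcal H^\circ$. Both $M^\top H'M$ and $H^\circ$ are sparse, so cancellation shows that they are equal. This proves one inclusion in the first part of (7), and $M'$ gives the other. ∎

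## D ANALYSIS OF LOCALIZED VECTORS

### D.1 Atoms

Call $u\notin G^\circ$ *minimal* if $\dim\mathcal H^\circ u\le m$ and
$$\mathcal H^\circ v\subseteq\mathcal H^\circ u\quad\Longrightarrow\quad v\in\mathbb Ru+G^\circ.$$

**Lemma D.1 (Minimal vectors are local).** *There is a bounded $\Delta$ such that every minimal vector is congruent modulo $G^\circ$ to a vector whose support has diameter at most $\Delta$. Every $e_x$ is minimal.*

*Proof.* By Lemma B.2(b), a minimal vector is congruent to a sparse $u\ne0$. Let $u_1$ be the restriction of $u$ to one $2r$-cluster of its support. A ball of radius $r$ meets at most one cluster, so $Hu_1\in\{0,Hu\}$ for every $H\in\mathcal H_x^\circ$. Hence $\mathcal H^\circ u_1\subseteq\mathcal H^\circ u$, and $u_1-tu\in G^\circ$ for some $t$. This vector is sparse, so it is zero. Thus $u$ has a single cluster, and its diameter is bounded.

For the second claim, take $x=0$. We have $e_0\notin G^\circ$, and $\mathcal H^\circ e_0$ is supported in $B(0,2r)$, so its dimension is at most $m$. Suppose $\mathcal H^\circ v\subseteq\mathcal H^\circ e_0$. By Lemma B.2(b), we may take $v$ sparse, and we may assume $v\neq0$.

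If $v_x\ne0$, then $(q_1v)_y\ne0$ for some $y$ within bounded distance of $x$. So $\mathcal H^\circ v$ contains a nonzero vector supported in $B(y,r)$, and this ball must meet $B(0,2r)$. It follows that $v=pe_0$ with $p$ short.

Let $\Theta\subseteq[-2r,2r]^P$ be the union of the supports of the vectors in $\mathcal H^\circ e_0$. Choose a linear functional $\lambda$ that is injective on $\mathbb Z^P$. Let $h$ and $k$ maximize $\lambda$ on $\Theta$ and on $\operatorname{supp}p$, respectively. For $H\in\mathcal H^\circ$, the entry $H_{k+h,k'}$ vanishes unless $k+h-k'\in\Theta$. For $k'\in\operatorname{supp}p$, this forces $k'=k$. Therefore
$$(Hv)_{k+h}=p_kH_{k+h,k},$$
which is nonzero for some $H$. So $k+h\in\Theta$, and $\lambda(k)\le0$. The same argument for $-\lambda$ shows that $\lambda$ vanishes on $\operatorname{supp}p$. Hence $v\in\mathbb Re_0$. ∎

Fix one $\Delta$ valid for both tori. An *atom* is a minimal vector whose support has diameter at most $\Delta$. Translates of atoms are atoms.

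By (7), $M$ preserves minimality. If $u$ is an atom, then $Mu$ is sparse and congruent to an atom modulo $G'^\circ$, so it equals that atom. The same holds for $M^{-1}$. Thus **$M$ is a bijection between the atoms of the two tori.**

### D.2 Lifting to the Infinite Lattice

We use the Steinitz lemma in the form of Grinberg & Sevast'yanov (1980): for any norm on $\mathbb R^P$, finitely many vectors of norm at most $\rho$ with sum zero can be ordered so that all partial sums have norm at most $P\rho$.

**Lemma D.2 (Lifting).** *Let $\Sigma=-\Sigma$ be a set of bounded vectors generating a subgroup $L\subseteq\mathbb Z^P$. Let $\varphi:L\to\Lambda'$ satisfy $\varphi(0)=0$. Suppose that each increment $\varphi(k+h)-\varphi(k)$, $h\in\Sigma$, has a bounded representative $\delta_h(k)\in\mathbb Z^{P'}$. Then there is $\tilde\varphi:L\to\mathbb Z^{P'}$ with $\tilde\varphi(0)=0$ and increments $\delta_h(k)$.*

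*Proof.* We must show that the increments sum to zero along every closed walk. Such a sum vanishes in $\Lambda'$, so it is zero if the walk has bounded length. For the same reason,
$$\delta_h(k)+\delta_g(k+h)=\delta_g(k)+\delta_h(k+g).\tag{8}$$
Hence reordering the steps of a walk does not change the sum. By the Steinitz lemma, a closed walk can be reordered to stay in a box with boundedly many points. Splitting it at repeated points decomposes it into closed walks of bounded length. ∎

### D.3 Rigidity

**Proposition D.3 (Sites map to sites).** *Every $Me_x$ is a multiple of a basis vector.*

*Proof.* Compose $M$ with translations so that $x=0$, $M_{00}\ne0$ and $(M^{-1})_{00}\ne0$. This is possible because $\sum_y(M^{-1})_{xy}M_{yx}=1$. Let $\Sigma\subseteq[-\Delta,\Delta]^P$ consist of the differences of two sites in the support of one atom, and let $L\subseteq\mathbb Z^P$ be the subgroup it generates. Define $\Sigma'$ and $L'$ likewise. Choose $\varphi(y)\in\operatorname{supp}Me_y$ for each $y\in\Lambda$, with $\varphi(0)=0$.

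*The increments of $\varphi$ are bounded.* For $y\in\Lambda$ and $h\in\Sigma$, some atom $u$ has $y$ and $y+h$ in its support. Group the atoms $Me_w$, $w\in\operatorname{supp}u$, into connected components under overlap of supports. Each group contributes a nonzero vector to $Mu=\sum_w u_wMe_w$, since $M$ is injective. Different groups have disjoint supports, so every group meets the support of the atom $Mu$. Thus $\varphi(y)$ and $\varphi(y+h)$ are joined by a chain of boundedly many overlapping atoms, and their difference has a bounded representative in $L'$. Lemma D.2 gives a lift $\tilde\varphi:L\to L'$.

*The matrix lifts.* Write $\mathbb R[L]$ for the filters supported in $L$. Call $p\in\mathbb R[L]$ a *lifted atom* if its support has diameter at most $\Delta$ and its projection $pe_0$ is an atom. Define a linear map $\tilde M:\mathbb R[L]\to\mathbb R[L']$ by letting $\tilde Mz^k$ be the lifted atom that projects to $Me_k$ and has $\tilde\varphi(k)$ in its support.

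The exponents of a lifted atom $p$ differ by elements of $\Sigma$, so the support of $\tilde Mp$ has bounded diameter. Since $\tilde Mp$ projects to the atom $Mpe_0$, it is a lifted atom. Construct $\tilde M'$ from $M^{-1}$ in the same way.

Let $\mathcal L$ and $\mathcal L'$ be the kernels of $L\to\Lambda$ and $L'\to\Lambda'$. The lifted atom $\tilde M'\tilde Mz^k$ projects to $e_k$, so it equals $z^{k+\ell(k)}$ with $\ell(k)\in\mathcal L$. Because $\tilde M'\tilde M$ preserves lifted atoms, $\ell$ is constant on the support of each of them, and hence on $L$. Also $\ell(0)$ is bounded, so it is zero. By symmetry, $\tilde M'=\tilde M^{-1}$.

*The period lattices agree.* For $\ell\in\mathcal L$, the function $\tilde\varphi(k+\ell)-\tilde\varphi(k)$ has zero increments. It is therefore a constant $\beta(\ell)\in\mathcal L'$, and
$$\tilde M(z^\ell p)=z^{\beta(\ell)}\tilde Mp.$$
The map $\beta$ is a homomorphism, and the corresponding map for $\tilde M^{-1}$ is its inverse. Since $\mathcal L$ and $\mathcal L'$ have finite index, we may use $\beta$ to identify $L\otimes\mathbb Q$ with $L'\otimes\mathbb Q$. Then $\tilde M$ is an isomorphism of free $\mathbb R[\mathcal L]$-modules. Coset representatives $k_1=0,k_2,\dots,k_n$ of $L/\mathcal L$ and $k'_1,\dots,k'_n$ of $L'/\mathcal L$ give bases $(z^{k_i})$ and $(z^{k_j'})$.

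*Widths do not decrease on average.* Fix an injective $\mathbb Q$-linear map $\lambda:L\otimes\mathbb Q\to\mathbb R$. For $p\neq0$, put
$$\deg_\lambda p=\max\lambda(\operatorname{supp}p),\qquad w(p)=\deg_\lambda p+\deg_{-\lambda}p.$$
The width $w$ is nonnegative, is additive on products, and vanishes only on monomials.

Let $T_p$ be the matrix over $\mathbb R[\mathcal L]$ of multiplication by $p\in\mathbb R[L]\setminus\{0\}$, and let $k^*$ be the exponent of $p$ that maximizes $\lambda$. Entry $(j,i)$ of $T_p$ has degree at most $\lambda(k^*+k_i-k_j)$, with equality exactly when $k_j\equiv k^*+k_i$ modulo $\mathcal L$. So exactly one term in the expansion of $\det T_p$ reaches degree $n\deg_\lambda p$. The same holds for $-\lambda$, which gives $w(\det T_p)=n\,w(p)$.

Entry $(j,i)$ of $\tilde MT_p$ has degree at most $\deg_\lambda\tilde M(z^{k_i}p)-\lambda(k'_j)$. Hence
$$\deg_\lambda\det(\tilde MT_p)\le\sum_i\deg_\lambda\tilde M(z^{k_i}p)-\sum_j\lambda(k_j').$$
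Adding the same inequality for $-\lambda$, and using $\det\tilde M\ne0$, we obtain
$$n\,w(p)\ \le\ w(\det\tilde M)+w(\det T_p)\ \le\ \sum_{i=1}^nw\big(\tilde M(z^{k_i}p)\big).\tag{9}$$
The same inequality holds for $\tilde M^{-1}$.

*Widths are preserved.* Call a pair of lifted atoms $(p,\tilde Mp)$ *unbalanced* if their widths differ. Lifted atoms have finitely many possible widths. If unbalanced pairs exist, let $w^*$ be the largest width occurring in any of them. By symmetry, we may assume $w(p)=w^*>w(\tilde Mp)$.

Each translate $z^{k_i}p$ is a lifted atom of width $w^*$. Its image has width at most $w^*$, whether or not that pair is balanced. The right side of (9) is then less than $nw^*$, a contradiction. So all pairs are balanced. In particular, $w(\tilde Mz^0)=0$, and $Me_0$ is supported on one site. ∎

### D.4 Agreement of the Canonical Fields

Write $Me_x=\mu_xe_{\pi(x)}$. Since $M$ is invertible, $\pi$ is a bijection.

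**Proposition D.4 (Common scale).** *The modulus $|\mu_x|$ is a constant $c$, and $a'\Pi'K=Ma\Pi$. Hence (3) holds.*

*Proof.* Given $x,y\in\Lambda$, define
$$g=z^{x-y}K^{-1}z^{\pi(y)-\pi(x)}K\in\Gamma,\qquad\gamma=z^{x-y}M^{-1}z^{\pi(y)-\pi(x)}M.$$
Then $\gamma e_x=te_x$ with $t=\mu_x/\mu_y$. By (7), $\gamma$ preserves $G^\circ$ and $(\gamma a-ag)V\subseteq G^\circ$.

Choose $n\ge1$ such that $\gamma^n$ is diagonal, and let $\chi$ be the characteristic polynomial of $g^n$. By the Cayley–Hamilton theorem, $\chi(\gamma^n)ae_x\in G^\circ$. This vector is supported in $\operatorname{supp}(ae_x)$, so it is sparse and hence zero. Its entry at $x$ is $\chi(t^n)$. Thus $t^n$ is an eigenvalue of $g^n$, and Lemma B.3 gives $|t|=1$.

So $M$ is a multiple of an orthogonal matrix. It maps $G^\circ$ onto $G'^\circ$, which gives $\Pi'^\circ M=M\Pi^\circ$. By (5) and (7),
$$a'\Pi'K=\Pi'^\circ a'K=\Pi'^\circ Ma=M\Pi^\circ a=Ma\Pi.\qquad∎$$

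## E ANALYSIS OF THE RELABELING

In this appendix we divide $a'$ and $M$ by $c$, so that $M$ is a signed permutation matrix. By Lemma B.3 and Proposition D.4, $a'K=Ma$ on $W$. Hence $MW=W'$ and $M\Pi=\Pi'M$.

The quadratic part of the energy of $S$ is described by $\Omega=(a\bar a)^{-1}Q$ on $W$, which need not have bounded range. We encode it by the local relation
$$\mathcal E=\{(u,v)\in V^2:\ Qu=a\bar av\}.$$
The support of a pair is the union of its two supports. A nonzero pair in $\mathcal E$ is *elementary* if its support has at most $m$ sites and it is not a sum of two nonzero pairs in $\mathcal E$ with disjoint supports.

The *interaction graph* joins distinct sites $x,y$ if they lie in the support of one elementary pair, or if $H_{xy}\ne0$ for some $H\in\mathcal H^\circ$. This graph is translation invariant.

**Lemma E.1 (The interaction graph is local and identifiable).** *Edges have bounded length, and $\pi$ is an isomorphism between the two interaction graphs.*

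*Proof.* The equation defining $\mathcal E$ holds separately on each $4r$-cluster of the support of a pair. An elementary pair therefore has one cluster and bounded diameter. Edges arising from $\mathcal H^\circ$ have length at most $2r$, and $\pi$ preserves them by (7).

For $s,t\in W$,
$$s^\top\Omega t=(a^{-1}s)^\top Q(a^{-1}t)=(Ka^{-1}s)^\top Q'(Ka^{-1}t)=(Ms)^\top\Omega'Mt.$$
Thus $M\Omega=\Omega'M$ on $W$. Since $G$ contains no nonzero sparse vector, a sparse pair lies in $\mathcal E$ if and only if $\Pi(Qu-a\bar av)=0$, that is, $\Omega\Pi u=\Pi v$. Hence $(u,v)\mapsto(Mu,Mv)$ is a bijection between the pairs of $\mathcal E$ and $\mathcal E'$ with at most $m$ sites. It acts on supports by $\pi$, so it matches the elementary pairs. ∎

**Lemma E.2 (Harmonic increments).** *The map $\pi$ is affine on every component of the interaction graph.*

*Proof.* Let $\Sigma$ and $\Sigma'$ now denote the sets of bounded vectors representing the edges of the two graphs. For $h\in\Sigma$, let $\delta_h(x)\in\Sigma'$ represent $\pi(x+h)-\pi(x)$. By Lemma E.1, $g\mapsto\delta_g(x)$ is a bijection onto $\Sigma'=-\Sigma'$, so $\sum_g\delta_g(x)=0$.

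Identity (8) holds because its two sides are bounded and agree in $\Lambda'$. Summing it over $g$ gives
$$\sum_{g\in\Sigma}\big(\delta_h(x+g)-\delta_h(x)\big)=\sum_{g\in\Sigma}\big(\delta_g(x+h)-\delta_g(x)\big)=0.$$
Each coordinate of $\delta_h$ is thus harmonic on a finite graph. By the maximum principle, it is constant on each component. Components are cosets of the subgroup generated by $\Sigma$, so $\pi$ is affine on each of them. ∎

**Lemma E.3 (Components are independent).** *If $B$ is a component of the interaction graph, then $S_B$ and $S_{\Lambda\setminus B}$ are independent.*

*Proof.* Let $1_B$ be the coordinate projection onto $B$. Since $\ker a\subseteq G$ and $Q$ is positive definite on $G$, the Fourier symbols of $a\bar a$ and $Q$ have no common zero. Solving frequency by frequency gives
$$\mathcal E=\{(a\bar af,\,Qf):f\in V\}.$$
Each pair $(a\bar ae_x,Qe_x)$ has at most $m$ sites and is therefore a sum of elementary pairs. So elementary pairs span $\mathcal E$. Consequently, $1_B$ preserves $\mathcal E$ and its first projection $aV$.

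The projection $1_B$ also commutes with every matrix in $\mathcal H^\circ$, so it preserves $(G^\circ)^\perp$. By (5), it preserves $W$. The graph of $\Omega$ is $\mathcal E\cap W^2$, so $1_B$ commutes with $\Omega$.

Take $s\in1_BW$ and $t\in(I-1_B)W$, and put $u=a^{-1}s$ and $v=a^{-1}t$. Then $u^\top\mathcal Hv=s^\top\mathcal H^\circ t=0$. By (6),
$$\partial_u\partial_vE=s^\top\Omega t=0.$$
The energy $E_W\circ a^{-1}$ of $S$ on $W$ is thus the sum of a function on $1_BW$ and a function on $(I-1_B)W$. This proves independence. ∎

**Proof of Theorem 1.** Proposition D.4 gives (3). By Lemma E.3, every block lies in one component of the interaction graph. By Lemma E.2, $\pi$ is affine on that component and hence on the block. ∎

## F DOMAIN, SYMMETRY AND SIGNAL RECOVERY

### F.1 Domain Recovery

**Proof of Corollary 2.** Sufficiency is part of Theorem 1. For necessity, first note that (3) determines $\pi$. Indeed, two proportional coordinates of $S$ would give a nonzero sparse vector in $G$.

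Suppose there are several blocks. If they are singletons, then $S$ is i.i.d., and we let $\tau$ be a transposition. Otherwise, let $\tau$ translate the block $\Lambda_0$ by some nonzero $h\in\Lambda_0$ and fix all other sites. If $\Lambda_0$ has index two, it contains $2\Lambda$, and we choose $h$ with $2h\ne0$.

If $\tau$ were affine, then $x\mapsto\tau(x)-x$ would have a coset as its image and nonempty fibers of equal size. One of these properties fails in each case, so $\tau$ is not affine.

The permutation matrix $T$ of $\tau$ preserves the law of $S$, and hence its support $W$. By Lemma B.3,
$$K=a^{-1}Ta\Pi+(I-\Pi)$$
preserves the law of $F$. The output $KF$ is admissible, and its canonical field is $TS$. Thus $\pi=\tau$. ∎

### F.2 Symmetry Identification

**Proof of Corollary 3.** We have $M^{-1}z^{\alpha h}M=z^h\sigma_h$, where $\sigma_h=\operatorname{diag}(\epsilon_x\epsilon_{x+h})$. Together with $a'K=Ma$ on $W$, this gives the stated formula. Since $S$ and $S'=MS$ are both stationary, $z^h$ and $z^h\sigma_h$ preserve the law of $S$. Hence so does $\sigma_h$.

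If every $\sigma_h$ is $\pm I$, its sign is a homomorphism $\Lambda\to\{\pm1\}$, which is trivial when $|\Lambda|$ is odd. Under either hypothesis, every $\sigma_h$ is therefore $I$, and $\epsilon$ is constant. ∎

### F.3 Signal Recovery

**Proof of Corollary 4.** Since $G'=KG=0$, the filter $a'$ is invertible on $V'$, and $a'K=M$. This is the first claim.

(a) Here $a'=MK^{-1}$ is a multiple of an orthogonal matrix. The short filter $a'\bar a'$ is then a nonzero constant, so $a'$ is a unit. Our normalization gives $a'=1$.

(b) If $F_B$ and $F_{\Lambda\setminus B}$ are independent, then mixed derivatives of $E$ between the two sets vanish, so $B+\mathcal N\subseteq B$. Thus $S=F$ is irreducible, and $\pi(x)=\alpha x+t$.

Every nonzero $h\in\mathcal N$ is an edge vector of the interaction graph. Indeed, either $H_{0h}\ne0$ for some $H\in\mathcal H=\mathcal H^\circ$, or (6) gives $Q_{0h}\ne0$. In the second case, use the pair $(e_0,Qe_0)$, which is elementary because $\mathcal E$ is the graph of $Q$.

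By Lemma E.1, $\alpha h$ has a bounded representative for each $h\in\mathcal N$. Lemma D.2 lifts $\alpha$ to a map with constant increments, that is, to an integer matrix $R$ with $R\mathcal N$ bounded.

Choose linearly independent $h_1,\dots,h_P\in\mathcal N$. If $R$ were singular, Cramer's rule would give a nontrivial relation $\sum c_iRh_i=0$ with bounded integer coefficients. The bounded nonzero vector $\sum c_ih_i$ would then represent a nonzero element of $\ker\alpha$. Hence $R$ is nonsingular.

Put $\tilde E=E\circ M^{-1}$. Its derivative $\partial_y\partial_{y'}\tilde E$ is nonzero exactly when $y'-y\in R\mathcal N$ in $\Lambda'$. Since $E'=\tilde E\circ a'$ up to a constant,
$$\partial_0\partial_hE'=\sum_{k,k'\in\operatorname{supp}a'}a'_ka'_{k'}\,(\partial_k\partial_{h+k'}\tilde E)\circ a'.$$
For bounded $h$, a term is nonzero exactly when $h\in R\mathcal N+k-k'$. This places $\mathcal N'$ inside the right side of (4). A vertex of a Minkowski sum has a unique decomposition into points of the summands, and these points are vertices. At each vertex, exactly one term is therefore nonzero. This proves (4).

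Finally, $|\det R|\ge1$, and adding a nondegenerate segment to a full-dimensional convex body strictly increases its volume. This gives the inequality and its equality case.

(c) The inclusion forces equality of volumes. Hence $a'=1$ and $R\operatorname{conv}\mathcal N=\operatorname{conv}\mathcal N$. A linear automorphism of an $\ell^1$ ball permutes its vertices, so it is a signed permutation matrix. The $\ell^\infty$ case follows by duality. ∎

**Proof of Proposition 5.** By hypothesis, $e_0e_0^\top-t\nabla^2E(0)\in\mathcal H$ for some $t\in\mathbb R$. Both $\mathcal H$ and $\nabla^2E(0)$ are translation invariant, so
$$e_0e_0^\top-e_xe_x^\top\in\mathcal H\qquad\text{for all }x.$$
Hence $F$ is non-Gaussian and $G=0$. For some $x\neq0$, write this matrix as $\bar aH^\circ a$ with $H^\circ\in\mathcal H^\circ$. Applying it to $e_0$ gives $e_0=\bar a\,pe_0$, where $pe_0=H^\circ ae_0$ and $p$ is short. Thus $\bar ap=1$ as Laurent polynomials, so $a$ is a unit and $a=1$. ∎
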